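# The Minimax Regret of Decentralized Multi-Agent Bandits with Equal Selection Fractions Enforced in Expectation

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the server-sensor association model of Leng *et al.*, each of $M$ servers sees biased data rates of $K$ sensors, communicates pairwise, and must give every sensor a prescribed fraction of its slots in expectation. Their bound on time-averaged regret over $T$ slots is $O(1/V+\sqrt{MK\log T/T})$, with $V$ a tuning parameter. We determine how far it can be improved when all fractions equal $c<1/K$. Let $s=1-Kc$. With a shared random seed and for sufficiently large $T$, the minimax regret of each server on any connected graph is**

$$\Theta\left(s\sqrt{\frac{K}{MT\log(e+c/s)}}\right),$$

**with universal constants. The logarithm is in the denominator. As $s/c\to0$, the free slots therefore incur less loss than any rule that recommends a sensor after $MT$ observations, which is impossible if the fractions must hold on every sample path. The upper bound simulates quantum amplitude amplification with signed weights and meets the constraints, in expectation, in every slot. The lower bound uses analytic continuation and allows centralized control and a total expected shortfall of $sT$ selections.**

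***Index Terms*—Multi-agent bandit learning, selection fraction constraints, minimax regret, polynomial method.**

## I. Introduction

An edge server that collects data from wireless sensors should favor the fastest sensor, but it also needs data from the others. Leng *et al.* [1] model this task by adding the selection fraction constraints of Li *et al.* [3] to the federated bandit of Zhu *et al.* [2]. For their scheme DESMA they state a time-averaged regret of $O(1/V+\sqrt{MK\log T/T})$. They give no lower bound.

Such constraints have two common forms. They hold in expectation in [1], [3], and on every sample path in [4]. Claure *et al.* [5] treat both forms for one agent and obtain the same worst-case leading term, $O(\sqrt{K\log T/T})$. Without constraints, Qiu *et al.* [6] identify $\sqrt{K/(MT)}$ as the information term for distributed adversarial bandits. If only a fraction $s$ of the slots is free, these results suggest the rate $s\sqrt{K/(MT)}$, since no recommendation based on $MT$ observations has worst-case loss of smaller order than $\sqrt{K/(MT)}$ [7].

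For the constraints of [1], this guess is wrong. Consider two sensors and a noisy vote $\sigma\in\{\pm1\}$ for sensor 1, with mean $y$. From three independent votes, form $\hat y=3\sigma_1-4\sigma_1\sigma_2\sigma_3$. Its mean $3y-4y^3$ lies in $[-1,1]$ and is twice as steep at zero as the mean of a majority vote. Although $|\hat y|$ can be $7$, a server may select sensor 1 with probability $(1+s\hat y)/2$ when $s\le1/7$. Each sensor then receives a fraction of at least $(1-s)/2$ in expectation. The mandatory selections absorb the negative weights.

Three difficulties arise in making this effect optimal. First, the gain must extend to $K$ sensors without losing a factor of $\log K$. Second, exploration is adaptive and must itself respect the constraints. Third, the usual lower bound treats the surplus selections as a recommendation, which fails when they can be negative. Our contributions are as follows.

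- **Algorithm Design:** We construct a scheme called *SIgned-weight Gossip associatioN* (SIGN), which uses a shared random seed (Section III).
- **Upper Bound:** Suppose that all servers have the same free fraction $s$, and let $c$ be the smallest required fraction. SIGN meets the constraints in expectation in every slot. For large $T$ its regret is $O(s\sqrt{K/(MT\log(e+c/s))})$ (Theorems 1 and 2).
- **Lower Bound:** For arbitrary fractions and large $T$, a server with free fraction $s$ and expected shortfall at most $sT$ has worst-case regret $\Omega(s\sqrt{K/(MT\log(e+1/(Ks)))})$ (Theorem 3). The two bounds match for equal fractions.
- **Separation:** Sample-path constraints can cost an unbounded factor more. With biased observations and server-specific fractions, the factor can be $\Omega(s^{-1/2})$ (Proposition 1).

Several tools come from other fields. Signed weights are used to simulate quantum circuits [8]. Our search follows the recursion of Høyer, Mosca and de Wolf [9] for amplitude amplification [10]; see [11] for best-arm identification with quantum access to rewards. Our observations are entirely classical. The lower bound is modeled on symmetrization [13], and is related to degree-weight trade-offs for Boolean functions [14] and to complex-analytic bounds for population recovery [15].

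## II. System Model and Problem Formulation

### A. Basic Model

There are $M\ge1$ servers and $K\ge2$ sensors. In each slot $t=0,1,\dots$, every server selects one sensor, and $d_{m,k}(t)$ indicates that server $m$ selects sensor $k$. The server then observes a rate in $[0,1]$ drawn from an unknown law with mean $\mu_{m,k}$. All draws are independent. An *instance* is a choice of these laws.

The true mean rate of sensor $k$ is $\mu_k=\frac1M\sum_m\mu_{m,k}$. We write $\mu^*=\max_k\mu_k$ and $\Delta_k=\mu^*-\mu_k$.

### B. Pairwise Communication Setting

The servers form a connected graph. In each slot, one edge $(i,j)$ is drawn independently and uniformly, and its endpoints exchange messages. As in [1], $W$ is the expectation of $I-\frac12(\mathbf e_i-\mathbf e_j)(\mathbf e_i-\mathbf e_j)^\top$, where $\mathbf e_i$ is a unit vector. Its second largest eigenvalue is $\lambda_2<1$. For $M=1$ we set $\lambda_2=0$.

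The servers know $M$, $K$, $\lambda_2$ and the required fractions, and they share a random seed. Our messages carry at most one real number per server.

### C. Selection Fraction Constraints

Server $m$ owes sensor $k$ a fraction $c_{m,k}\ge0$ of its slots. Its *slack* is $s_m=1-\sum_kc_{m,k}>0$. Let $N_{m,k}=\sum_{t<T}d_{m,k}(t)$. The constraint in [1] is

$$\liminf_{T\to\infty}\mathbb E[N_{m,k}]/T\ge c_{m,k}.\tag{1}$$

This imposes nothing at a fixed horizon, so we use two finite-time forms, each required on every instance. Our scheme satisfies the strong form

$$\mathbb E[d_{m,k}(t)]\ge c_{m,k}\quad\text{for all }m,k,t.\tag{2}$$

Our lower bound for server $m$ assumes only the weak form

$$\sum_k\big(c_{m,k}T-\mathbb E[N_{m,k}]\big)^+\le s_mT.\tag{3}$$

Condition (2) implies (1) and (3). Any policy that satisfies (1) uniformly over instances satisfies (3) for large $T$.

### D. Problem Formulation

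The best feasible expected rate is $R_m^*=\sum_kc_{m,k}\mu_k+s_m\mu^*$. The time-averaged regret of [1] is

$$\mathrm{Reg}_m(T)=R_m^*-\frac1T\sum_k\mu_k\mathbb E[N_{m,k}]=s_m\sum_kp_k\Delta_k,\tag{4}$$

where $p_k=(\mathbb E[N_{m,k}]/T-c_{m,k})/s_m$ and $\sum_kp_k=1$. We minimize its supremum over instances.

Throughout, $u$ is the uniform distribution on sensors. The symbols $C,C_1,\dots$ and $\kappa,\kappa_0,\dots$ denote large and small positive universal constants. The notation $O(\cdot)$ hides universal constants unless stated otherwise.

## III. Algorithm Design

### A. Problem Reformulation

Assume that $s_m=s$ for all $m$, and let $c=\min_{m,k}c_{m,k}$ and $\beta=Kc+s$. The servers first toss a shared coin. With probability $1-\beta$, each server $m$ samples forever from the distribution $((c_{m,k}-c)/(1-\beta))_k$. Otherwise they run a policy for equal fractions $c/\beta$ and slack $s/\beta$.

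If that policy satisfies (2), so does the mixture for the original fractions. The regret is multiplied by $\beta$, and the ratio of fraction to slack is still $c/s$. We may therefore assume that $c_{m,k}=c=(1-s)/K$.

A *round* consists of $2\tau$ slots in which all servers select the same sensor $k$. Each server averages its first $\tau$ observations. During the last $\tau$ slots, activated pairs exchange all averages of this round that they know. If this flooding succeeds, every server obtains an average of $b=M\tau$ independent observations, with expectation $\mu_k$.

A *request* of *cost* $N$ to sensor $k$ returns the average of $\lceil N/b\rceil$ fresh rounds. Until Section III-D we assume that flooding always succeeds.

### B. Online Learning with Signed Weights

A *signed procedure* makes requests and returns an output $Y$ from a finite set, together with a real weight $w$. On every instance,

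$$\tilde{\mathbb P}(Y=y)\triangleq\mathbb E[w\mathbf 1\{Y=y\}]$$

must be a probability distribution, which we call the *virtual law*. The procedure has *negativity* at most $\nu$ if $|w|\le e^\nu$ always. An ordinary procedure has $w=1$.

Suppose that signed procedures are run in sequence on fresh observations, that each depends on its predecessors only through their outputs, and that their weights are multiplied. By the tower rule, their virtual laws compose like ordinary conditional laws. Union bounds and majority voting therefore apply to $\tilde{\mathbb P}$. Costs and negativities add.

*1) Comparison.* The first component trades cost for negativity through a parameter $\eta$.

***Lemma* 1.** Let $0<\epsilon\le\theta\le1$, $0<\delta\le1/2$, and $\eta>0$ with $\eta^2\epsilon\le\kappa_0$. There is a signed procedure $\mathrm{Compare}(k,\theta,\delta)$ whose virtual acceptance probability is

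- at least $1-\delta$ if $\mu_k\ge\theta$;
- at most $\delta\epsilon/(\theta-\mu_k)$ if $\mu_k\le\theta-\epsilon$.

It makes a fixed list of requests to sensor $k$, of total cost $O(\log(1/\delta)/(\max\{1,\eta\}\epsilon^2))$. Its negativity is $O(\eta\log(1/\delta))$, and is zero if $\eta<1$.

*2) Tournament.* The ordinary procedure $\mathrm{Tour}(g,\epsilon)$ is a variant of median elimination [12]. It draws $g$ distinct sensors uniformly. While more than one survives, level $j=1,2,\dots$ splits the survivors into groups of size $2^j$, with one group possibly smaller. It makes a request of cost $8j^5/\epsilon^2$ to each survivor and keeps the empirical best of each group.

*3) Amplification.* Let $\mathcal Q$ output either a sensor or a failure symbol $\bot$, and let $a=\tilde{\mathbb P}(Y\ne\bot)$. The procedure $\mathrm{Amp}(\mathcal Q)$ runs three copies of $\mathcal Q$ and sets $x_i=\mathbf 1\{Y_i\ne\bot\}$. It outputs $Y_1$ and multiplies the product of the three weights by

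$$(3-4x_2)(3-4x_3)\ \text{ if }x_1=1,\qquad(1-4x_2)(1-4x_3)\ \text{ if }x_1=0.$$

The virtual probability of each sensor is multiplied by $(3-4a)^2$, and that of $\bot$ by $(1-4a)^2$. Since

$$a(3-4a)^2+(1-a)(1-4a)^2=1,$$

this is again a signed procedure. The extra factor adds $\log9$ to the negativity.

*4) Search.* The procedure $\mathrm{Search}(\theta,\epsilon,\ell,r)$ uses the parameters

$$g=\min\{K,\lceil K/\ell^2\rceil\},\qquad h=\lceil\log_9(K/g)\rceil,\qquad\eta=\ell/\sqrt K.$$

Filter $j$ applies $\mathrm{Compare}(\cdot,\theta+3\epsilon,\delta_j)$ with $\delta_j=2^{-j}/100$ and replaces a rejected sensor by $\bot$. Let $\mathcal Q_0$ be $\mathrm{Tour}(g,\epsilon)$ followed by filter $0$. Let $\mathcal Q_j$ be $\mathrm{Amp}(\mathcal Q_{j-1})$ followed by filter $j$.

For $j=0,\dots,h$, run $\mathcal Q_j$ exactly $100(r+1)2^{h-j}$ times. Let $\bar n$ be the total number of these runs. Verify each output with $\mathrm{Compare}(\cdot,\theta+2\epsilon,e^{-r-1}/\bar n)$. Return the first accepted sensor, or $\bot$ if there is none.

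*5) Learning.* The procedure $\mathrm{Learn}(\epsilon,\ell)$ sets $\epsilon_i=0.2\cdot0.8^i$ and takes the least $I$ with $7\epsilon_I\le\epsilon$. It starts with $\theta_0=0$ and with sensor 1 as incumbent. For $i=0,\dots,I-1$, it sets $r_i=I-i$ and calls

$$\mathrm{Search}(\theta_i,\ \epsilon_i,\ 0.8^{r_i}\ell,\ r_i).$$

If a sensor is returned, it becomes the incumbent and $\theta_{i+1}=\theta_i+\epsilon_i$. Otherwise $\theta_{i+1}=\theta_i$. The output $Y$ is the final incumbent.

***Lemma* 2.** Let $\ell\ge1$ and $0<\epsilon\le\kappa_0/\ell^2$. Then $\mathrm{Learn}(\epsilon,\ell)$ has the following properties.

(a) $\tilde{\mathbb E}[\Delta_Y]\le\epsilon$.

(b) Its cost is $O(K/(\ell\epsilon^2))$ and its negativity is $O(\ell)$.

(c) Its requests can be arranged in $\lceil\sqrt{2\log_2K}\rceil+1$ batches. The list of request costs in each batch is deterministic, and the requested sensors are determined by the seed and the earlier batches.

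(d) The requests to any one sensor have total cost $O(\ell\log^3K/\epsilon^2)$. For fixed $K$ and $\ell$, the number of requests is polylogarithmic in $1/\epsilon$.

### C. Online Control for Selection Fraction Constraints

We now turn the virtual law into real selections. Suppose that $L'\triangleq\log(1/(2Ks))$ is at least a large universal constant $L_0$. Given a budget of $n$ rounds, set

$$\ell=\kappa_1L',\qquad\epsilon=C_1\sqrt{K/(\ell nb)},\qquad D=\lceil\sqrt{2\log_2K}\rceil+2,$$

$$B=\lceil C_2\ell^2\log^4K\rceil,\qquad H=B^D.$$

Let $J=1$ if $L'\ge\log K$, and $J=H$ otherwise. To *score* a sensor is to make a request of cost $\log K/\epsilon^2$ to it. Ties between scores are broken uniformly at random. All scoring is omitted when $J=1$.

The *experiment* has three steps. Unused rounds select uniformly.

*Step 1.* Draw a sensor $Z$ and two lists of $J-1$ challengers, all independently and uniformly. Score all of them. Let $\mathcal E$ be the event that $Z$ beats the whole first list and that an independent coin of bias $J/H$ shows heads. By exchangeability, $\mathbb P(\mathcal E)=1/H$.

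*Step 2.* Consider $\mathrm{Learn}(\epsilon,\ell)$ followed by scoring its output $Y$. This takes $D$ batches. Add $\lfloor n/(2D)\rfloor$ rounds with uniformly drawn sensors to each batch, and shuffle its rounds. Given the earlier batches and the seed of Learn, all rounds of batch $j$ then have the same known law $q_j$.

Define an index $A\in\{1,\dots,D+1\}$ with $\mathbb P(A>j)=B^{-j}$ for $0\le j\le D$, as follows. Set $A=D+1$ on $\mathcal E$. Otherwise draw $A$ from its conditional law given $A\le D$.

Execute the batches $j<A$. If $A\le D$, fill batch $A$ with draws from $(Bu-q_A)/(B-1)$, and fill later batches with uniform draws.

*Step 3.* On $\mathcal E$, Learn has returned $(Y,w)$. Let $Y'$ be the highest scorer among $Y$ and the second list, and let $x$ indicate that this winner is an entry of the list. Define

$$\hat p=\mathbf 1_{\mathcal E}\,wH\Big(\frac KJ\mathbf 1\{Y=Z\}\,\mathbf e_Z+x\,\mathbf e_{Y'}\Big).$$

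Let $u'$ be the empirical distribution of the second list, with $u'=u$ if $J=1$. The experiment returns

$$\chi=\tfrac13(u+\mathbf e_Z+u')+2s\Big(\hat p-u\sum_k\hat p_k\Big).\tag{5}$$

***Lemma* 3.** Suppose that $L'\ge L_0$, $b\le n$, and $n$ is large enough in terms of $K$ and $s$. Then the experiment is well defined and fits in $n$ rounds. On every instance:

(a) the sensor selected in each round has law exactly $u$;

(b) $\chi$ is always a probability vector;

(c) $\mathbb E[\chi]=(1-2s)u+2sp$ for a probability vector $p$ with $\sum_kp_k\Delta_k\le C\sqrt{K/(nbL')}$.

***Remark* 1.** Step 2 is rejection sampling: the aborted runs cancel the imbalance caused by the completed ones. Step 1 ensures that, in a completed run, (5) has enough mass at the places where a negative weight may fall.

### D. Decentralized Implementation

Epoch $j=0,1,\dots$ has $2n_j$ rounds, where $n_j=2^jn_0$. It uses fresh shared randomness and

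$$\tau_j=\Big\lceil\frac{\log(8M^3Kn_j^2/s)}{1-\lambda_2}\Big\rceil.$$

Choose $n_0\ge K$ large enough that, when $L'\ge L_0$, Lemma 3 applies in every epoch. A server that misses another server's average substitutes zero and continues.

**Algorithm 1** SIGN for equal fractions

1. **If** $L'<L_0$, toss one shared coin.
   - With probability $1-s$, select uniformly forever.
   - With probability $s$, run MOSS [16] on the rounds, restarting it in each epoch.
2. **Otherwise** set $\chi_{-1}=u$. In each epoch $j$:
   - Pair consecutive rounds, and mark one round of each pair by a fair coin.
   - Run the experiment on the $n_j$ marked rounds to obtain $\chi_j$.
   - In each unmarked round, draw the sensor from $(1-1/n_j)\chi_{j-1}+u/n_j$.

## IV. Theoretical Analysis

All proofs are given in the appendices.

### A. Selection Fraction Constraints

***Theorem* 1.** If all servers have the same slack $s>0$, then SIGN satisfies (2), and hence (1), on every instance.

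### B. Upper Bound on Time-Averaged Regret

***Theorem* 2.** Suppose that all servers have slack $s>0$, and let $c=\min_{m,k}c_{m,k}$. Under SIGN, for every instance, every server and every $T\ge2$,

$$\mathrm{Reg}_m(T)\le Cs\sqrt{\frac{K}{MT\log(e+c/s)}}+C'\frac{\log^2T}{T}.$$

Here $C$ is universal, and $C'$ depends only on $M$, $K$, $\lambda_2$, $c$ and $s$.

***Remark* 2.** The leading term is smaller than that of [1] by a factor of order $(M/s)\sqrt{\log T\cdot\log(e+c/s)}$. There is no $1/V$ term, and the scheme does not need to know $T$.

### C. Lower Bound on Time-Averaged Regret

***Theorem* 3.** Fix arbitrary fractions and a server $m$ with slack $s>0$. Let $L=\log(e+1/(Ks))$, and suppose that $MT\ge\max\{K,4L\}$. Every policy that satisfies (3) on all instances, even a centralized one, has a Bernoulli instance on which

$$\mathrm{Reg}_m(T)\ge\kappa s\sqrt{\frac{K}{MTL}}.$$

For equal fractions, $1/(Ks)=c/s+1/K$. The two logarithms then agree up to a universal factor, which gives our main result.

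***Corollary* 1.** Let all fractions equal $c\in[0,1/K)$, and put $s=1-Kc$. For $T\ge T_0(M,K,\lambda_2,c)$, the minimax regret of each server under either (2) or (3) is

$$\Theta\left(s\sqrt{\frac{K}{MT\log(e+c/s)}}\right),$$

with universal constants.

***Remark* 3.** The logarithmic gain begins when the slack falls below the fraction owed to a single sensor. For unequal fractions with a common slack, the bounds still match if $c\ge1/(2K)$. In general they differ by a factor of $O(\sqrt L)$, and we do not close this gap.

### D. Comparison with Sample-Path Constraints

***Proposition* 1.** Consider policies with $N_{m,k}\ge c_{m,k}T$ almost surely, for all $m$ and $k$, on every instance.

(a) If $MT\ge K$, the worst-case regret of server $m$ is at least $\kappa s_m\sqrt{K/(MT)}$.

(b) Let $K=2$, let $M$ be even, and let $1/(MT)\le s\le1/3$. Give half of the servers the fractions $(1-2s,s)$ and the others $(s,1-2s)$. Then every server has worst-case regret at least $\frac1{60}\sqrt{s/(MT)}$.

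***Remark* 4.** For the fractions in (b), Theorem 2 gives $O(s/\sqrt{MT})$ for large $T$. The two forms of the constraint can thus have different minimax rates. In particular, SIGN's shortfalls on individual sample paths cannot in general be removed without losing its rate.

## V. Conclusion

For equal selection fractions and long horizons, we determined the minimax regret of the model of [1] up to universal constants, given a shared seed. Constraints in expectation let a server implement signed estimators, and this reduces regret by a factor of order exactly $\sqrt{\log(e+c/s)}$ relative to $s\sqrt{K/(MT)}$. The constants and the threshold $T_0$ are not optimized for practical use. The exact rates for strongly unequal fractions and for unequal slacks are not determined here.

## Appendix A: Proofs of the Lemmas

We use three standard facts; see [19] for the first two.

- **(F1), Jackson.** An $\eta$-Lipschitz function on $[-1,1]$ is uniformly within $C\eta/d$ of a polynomial of degree at most $d$.
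- **(F2), Bernstein.** A polynomial of degree at most $d$ that is bounded by $1$ on $[0,1]$ is bounded by $(3+\sqrt8)^d\le6^d$ on the complex unit disc.
- **(F3), Hoeffding.** The error of a request of cost $N$ is sub-Gaussian with variance proxy $1/(4N)$. The expected maximum of $J$ such errors is at most $\sqrt{\log J/(2N)}$. This also bounds the expected loss from choosing the empirical best of $J$ entrants.

### Proof of Lemma 1

We first construct a *basic test* that distinguishes $\mu_k\ge\theta$ from $\mu_k\le\theta-\epsilon$ with virtual error at most $1/6$. For $\eta<1$, one ordinary request of cost $O(1/\epsilon^2)$ suffices.

For $\eta\ge1$, make a request of cost $N=4/(\eta\epsilon)^2$, with result $\bar U$. With an independent standard normal $\xi$, form the vote

$$\sigma=\operatorname{sign}\big(\sqrt N(\bar U-\theta+\epsilon/2)+\xi\big).$$

Let $\psi(t)=\mathbb E[\operatorname{sign}(t+\xi)]$ and $x=\sqrt N(\mu_k-\theta+\epsilon/2)$.

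The variable $\sqrt N(\bar U-\mu_k)$ is a sum of independent centered terms. Their total variance is some $v\le1/4$, and their third absolute moments sum to at most $N^{-1/2}$. Since $\psi'''$ is bounded, Lindeberg's replacement of these terms by Gaussians gives

$$y\triangleq\mathbb E[\sigma]=\psi\big(x/\sqrt{1+v}\big)+O(N^{-1/2}).$$

Under either hypothesis, $|x|\ge1/\eta$. By concavity of $\psi$ on $[0,\infty)$, the main term has modulus at least $0.6/\eta$. The error is $O(\kappa_0/\eta)$. For small $\kappa_0$, therefore, $y$ has the correct sign and $|y|\ge1/(2\eta)$.

By (F1) and rescaling, there is a polynomial $P(y)=\sum_{i\le d}P_iy^i$ with $d=O(\eta)$ such that, on $[-1,1]$, $|P|\le1$ and $P$ is within $1/3$ of $\max\{-1,\min\{1,2\eta y\}\}$. From $d$ independent votes, form $\hat P=\sum_iP_i\sigma_1\cdots\sigma_i$. Then $\mathbb E[\hat P]=P(y)$. By (F2) and Cauchy's estimate, $|\hat P|\le(d+1)6^d$.

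Output a uniformly random sign $\omega$ with weight $1+\omega\hat P$, where $+1$ means acceptance. The virtual probabilities are $(1\pm P(y))/2$. They form a distribution on every instance, and the error is at most $1/6$ under either hypothesis. The cost is $O(1/(\eta\epsilon^2))$ and the negativity is $O(\eta)$.

To obtain Compare, run the basic test with parameters $(2^j\epsilon,2^{-j}\eta)$ for each $j\ge0$ with $2^j\epsilon\le1$. At scale $j$, take a majority of $O(j+\log(1/\delta))$ runs, so that the error is at most $\delta4^{-j}/2$. Accept if all scales accept.

If $\mu_k\ge\theta$, a union bound gives the first claim. If $2^j\epsilon\le\theta-\mu_k<2^{j+1}\epsilon$, scale $j$ gives the second. A run at scale $j$ has cost $O(2^{-j}/(\max\{1,\eta\}\epsilon^2))$ and negativity $O(2^{-j}\eta)$. Summing over runs and scales completes the proof. ∎

### Proof of Lemma 2

*Tournament.* If level $j$ is played, it has $\lceil g2^{-j(j-1)/2}\rceil\le2g2^{-j(j-1)/2}$ entrants. The cost is therefore $O(g/\epsilon^2)$, and it is zero if $g=1$. There are at most $\lceil\sqrt{2\log_2K}\rceil$ levels, so any one sensor accounts for cost $O(\log^3K/\epsilon^2)$.

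By (F3), level $j$ lowers the best surviving mean by at most $\epsilon/(4j^2)$ in expectation. These losses sum to less than $\epsilon/2$. A fixed optimal sensor is drawn with probability $g/K$. By Markov's inequality, the winner has gap at most $\epsilon$ with probability at least $g/(2K)$.

*Correctness of Search.* We show that its output satisfies

$$\tilde{\mathbb E}\big[(\theta+\epsilon-\mu_Y)^+;\,Y\ne\bot\big]\le e^{-r}\epsilon,\tag{6}$$

$$\tilde{\mathbb P}(Y=\bot)\le e^{-r}\quad\text{if }\mu^*\ge\theta+4\epsilon.\tag{7}$$

By Lemma 1, each of the $\bar n$ verifications contributes at most $e^{-r-1}\epsilon/\bar n$ to the left side of (6). This proves (6).

For (7), call a sensor *adequate* if its mean is at least $\theta+2\epsilon$. We claim that, for some $j\le h$, $\mathcal Q_j$ returns an adequate sensor with virtual probability at least $2^{j-h}/100$.

Suppose not, and let $a_j$ be the virtual probability that $\mathcal Q_j$ returns any sensor. An inadequate sensor passes filter $j$ with virtual probability at most $\delta_j$. Thus $a_j\le(2^{j-h}+2^{-j})/100$ and $\sum_{j\le h}a_j\le0.04$. The virtual probability that $\mathcal Q_h$ returns a sensor of mean at least $\theta+3\epsilon$ is then at least

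$$\frac g{2K}\,9^h\prod_{j<h}\Big(1-\frac43a_j\Big)^2\prod_{j\le h}(1-\delta_j)\ge\frac12\Big(1-\frac83\cdot0.04-0.02\Big)>0.4.$$

This contradicts the assumption for $j=h$.

Hence the runs produce no adequate sensor with virtual probability at most $e^{-r-1}$. The first adequate one fails verification with virtual probability at most $e^{-r-1}$. This proves (7).

*Resources of Search.* Count a comparison with error $\delta$ as $\log(1/\delta)$ units. The procedure $\mathcal Q_j$ calls filter $i$ exactly $3^{j-i}$ times, so it uses $O(3^j)$ tournaments, amplifications and units. Since $\sum_j2^{h-j}3^j=O(3^h)$ and verification takes $O(r2^h(r+h))$ units, Search uses $O(r^23^h)$ of each. Moreover,

$$3^h\le3\sqrt{K/g}\le3\min\{\sqrt K,\max\{1,\ell\}\}.$$

If $g>1$, then $g\le2K/\ell^2$ and hence $3^hg=O(K/\ell)$. Considering $\ell\le\sqrt K$ and $\ell>\sqrt K$ separately also gives $3^h/\max\{1,\eta\}=O(K/\ell)$. The cost of Search is therefore $O(r^2K/(\ell\epsilon^2))$.

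If $\ell\le1$, then $h=0$ and $\eta<1$, so the negativity is zero. Otherwise it is $O(r^23^h(1+\eta))=O(r^2\ell)$.

*Part (a).* The intervals $[\theta_i,\theta_i+5\epsilon_i]$ are nested in $[0,1]$, and $(0.8^{r_i}\ell)^2\epsilon_i\le\ell^2\epsilon_I\le\kappa_0$. Lemma 1 therefore applies in every stage.

Let $k_i$ be the incumbent before stage $i$, and define

$$E_i^+=(\mu^*-\theta_i-5\epsilon_i)^+,\qquad E_i^-=(\theta_i-\mu_{k_i})^+.$$

Both start at zero. The first increases only when Search returns $\bot$ and $\mu^*>\theta_i+4\epsilon_i$, and then by at most $\epsilon_i$. The second changes only when Search returns a sensor. By (6) and (7),

$$\tilde{\mathbb E}[E_I^\pm]\le\sum_{i<I}e^{-r_i}\epsilon_i\le\epsilon_I\sum_{r\ge1}(1.25/e)^r\le\epsilon_I.$$

Thus $\tilde{\mathbb E}[\Delta_Y]\le7\epsilon_I\le\epsilon$.

*Part (b).* The stage with $r_i=r$ has cost $O(r^20.8^rK/(\ell\epsilon_I^2))$ and negativity $O(r^20.8^r\ell)$. Sum over $r$ and use $\epsilon_I\ge0.8\epsilon/7$.

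*Part (c).* Tournaments do not depend on the thresholds, so all of them can be run first, with one batch per level. Amp always outputs the result of its first copy. Each comparison is therefore applied either to the winner of a predetermined tournament or to $\bot$. Make its requests to that winner in both cases, and ignore them in the second. All comparison requests then form one final batch.

*Part (d).* Stage $i$ uses $O(r_i^2\ell)$ tournaments and units. Each spends $O(\log^3K/\epsilon_i^2)$ on any one sensor, and summing over $i$ gives the cost bound. The numbers of stages and of comparison scales are $O(\log(1/\epsilon))$, and all repetition counts are polynomial in them for fixed $K$ and $\ell$. This bounds the number of requests. ∎

### Proof of Lemma 3

*Parameters.* Choose $\kappa_1\le1$ so that Lemma 2(b) gives $|w|\le e^{L'/3}$. With $y=\max\{L',\log K\}$, we have $\log H=O(\sqrt y\log y)$. Choose $L_0$ so large that $\ell\ge1$, $\log H\le y/3$ and $e^{-L'/3}\le1/6$.

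If $J=1$, then $H\le e^{L'/3}$. If $J=H$, then $J\le K^{1/3}$ and $\ell\le\log K$. Since $2sK=e^{-L'}$, both cases give

$$J^2\le K,\qquad 2s|w|HK/J\le1/6.\tag{8}$$

When scoring occurs, it costs at most $2K^{1/3}\log K/\epsilon^2=O(K/(\ell\epsilon^2))$. For large $C_1$, all requests together thus cost at most $nb/4$.

For large $n$, we have $\epsilon\le\kappa_0/\ell^2$. Since $b\le n$, there are also at most $n/(4K)$ requests, each losing less than one round to rounding. The requests take at most $n/2$ rounds, and so does the padding.

By Lemma 2(d), any one sensor is requested in $O(\ell^2\log^3K\cdot n/K)$ rounds of Step 2. Each batch has at least $\lfloor n/(2D)\rfloor$ rounds. For large $C_2$, it follows that $q_j\le Bu$ coordinatewise. So $(Bu-q_j)/(B-1)$ is a distribution.

*Part (a).* The sensors in Step 1 are uniform. For Step 2, imagine that Learn and the scoring of $Y$ have their own table of observations, so that their results are defined even if they are aborted. This table and the seed of Learn are independent of $(Z,\mathcal E,A)$.

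Given $A\ge j$, that seed and the earlier batches, a round of batch $j$ has law

$$\frac1Bq_j+\Big(1-\frac1B\Big)\frac{Bu-q_j}{B-1}=u.$$

Given $A<j$, it is uniform by construction.

*Part (b).* The coordinates of $\chi$ sum to one. By (8), the first term of $2s\hat p$ has magnitude at most $1/6$, and it is covered by $\mathbf e_Z/3$. The second has magnitude at most $J/(6K)\le1/(6J)$. It is nonzero only at an entry of the second list, where $u'/3$ has mass at least $1/(3J)$. Finally, $2s|\sum_k\hat p_k|\le1/3$, so the remaining term is covered by $u/3$.

*Part (c).* Let $f_k$ be the probability that a score of sensor $k$ beats $J-1$ uniform challengers. Then $\mathbb P(\mathcal E,Z=k)=f_kJ/(KH)$. The pair $(Z,\mathcal E)$ is independent of $(Y,w,Y',x)$, so

$$\mathbb E[\hat p]=\sum_k\tilde{\mathbb P}(Y=k)f_k\,\mathbf e_k+\mathbb E[wx\,\mathbf e_{Y'}].$$

This is the virtual law $p$ of $Y'$, split according to whether $Y$ or a challenger wins. By Lemma 2(a) and (F3), $\sum_kp_k\Delta_k\le2\epsilon$. Since $\mathbb E[\mathbf e_Z]=\mathbb E[u']=u$, taking expectations in (5) completes the proof. ∎

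## Appendix B: Proofs of Theorems 1 and 2

By Section III-A, we may assume equal fractions.

*Flooding.* We use the averaging argument of [18]. Each matrix $I-\frac12(\mathbf e_i-\mathbf e_j)(\mathbf e_i-\mathbf e_j)^\top$ is a symmetric projection. Applying those of $\tau$ slots to $\mathbf e_m$ therefore gives a vector whose expected squared distance from $(1/M,\dots,1/M)$ is at most $\lambda_2^\tau$.

If some server has not heard from $m$, its coordinate is zero, and the squared distance is at least $M^{-2}$. By Markov's inequality and a union bound over $m$, a flooding fails with probability at most $M^3\lambda_2^\tau$. In epoch $j$ this is at most $s/(8Kn_j^2)$.

Selections in epoch $j$ depend only on the floodings of epochs $j-1$ and $j$. They therefore agree with those of the ideal, failure-free process except with probability at most $s/(Kn_j)$.

*The case $L'\ge L_0$.* In the ideal process, every slot of epoch $0$ has law $u$. By Lemma 3, every slot of epoch $j\ge1$ has law

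$$(1-s)u+s(1-1/n_j)p+(s/n_j)u,$$

where $p$ comes from epoch $j-1$. In both cases each coordinate is at least $c+s/(Kn_j)$. This margin covers the flooding failures, which proves (2).

The regret of a slot $t$ in epoch $j\ge1$ is at most

$$Cs\sqrt{\frac{K}{Mn_{j-1}\tau_{j-1}L'}}+\frac{2s}{n_j}.$$

We have $t+1\le8n_j\tau_j\le32n_{j-1}\tau_{j-1}$, so the first terms sum to $O(s\sqrt{KT/(ML')})$ over $t<T$. The second terms contribute $8s\tau_j$ per epoch. Together with epoch $0$, they total at most $C'\log^2T$. Since $L'\ge\frac12\log(e+c/s)$ for large $L_0$, Theorem 2 follows.

*The case $L'<L_0$.* Here $\log(e+c/s)=O(1)$. The uniform branch alone gives (2), and the regret is $s$ times the unconstrained regret of the MOSS branch.

For $\varsigma$-sub-Gaussian rewards with gaps at most one, MOSS has cumulative regret at most $39\varsigma\sqrt{Kn}+K$ in $n$ rounds [17, Theorem 9.1]. Here $\varsigma=1/(2\sqrt{M\tau_j})$, and a round lasts $2\tau_j$ slots. Including flooding failures, epoch $j$ contributes $O(\sqrt{Kn_j\tau_j/M}+K\tau_j)$. Summing over the epochs begun before $T$ gives $O(\sqrt{KT/M})+C'\log^2T$. ∎

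## Appendix C: Proof of Theorem 3

***Lemma* 4.** Let $f$ be a polynomial with $|f(z)|\le e^A$ for complex $|z|\le R$, where $A\ge1$.

(a) If $|f|\le1$ on $[-R,R]$, then $|f(z)|\le e^{2A|z|/R}$ for $|z|\le R$.

(b) If $|f|\le1$ on $[0,R]$, then $|f'(0)|\le4eA^2/R$.

*Proof.* For (a), rescale to $R=1$. On the upper half-disc, $\frac2\pi\arg\frac{1+z}{1-z}$ is bounded and harmonic. It equals $0$ on the diameter and $1$ on the arc, and it is at most $\frac4\pi\arctan|z|\le2|z|$. The maximum principle for $\log|f|$ gives the claim there. The lower half-disc is symmetric.

For (b), apply (a) to $f(z^2)$ with radius $\sqrt R$. Then use Cauchy's estimate for the coefficient of $z^2$ on the circle of radius $\sqrt R/(2A)$. ∎

*Symmetrization.* Write $n=MT$, $c_k=c_{m,k}$ and $X_k=N_{m,k}/T$. For a set $S$ of sensors and $z\in[-\frac12,\frac12]$, consider the instance in which every server observes sensor $k$ as Bernoulli with mean $\frac12+z\mathbf 1\{k\in S\}$.

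Let $\mathbb E_0$ refer to $z=0$. Encode the observations as signs $\sigma_i$, and let $\Lambda_k(z)=\prod_i(1+2z\sigma_i)$, where the product runs over all observations of sensor $k$. The vector in (4) is

$$p_k(S,z)=\frac1s\Big(\mathbb E_0\Big[X_k\prod_{j\in S}\Lambda_j(z)\Big]-c_k\Big),$$

a polynomial in $z$.

On each such instance, (3) says that the negative entries of $p$ have total mass at most $1$. Its positive entries therefore have total mass at most $2$. Define

$$f_S(z)=\frac12\sum_{k\in S}p_k(S,z),\qquad F(\rho,z)=\sum_S\rho^{|S|}(1-\rho)^{K-|S|}f_S(z).$$

Then $|f_S|\le1$ and $|F|\le1$ for $\rho\in[0,1]$ and $z\in[-\frac12,\frac12]$. With $\zeta_j=\Lambda_j-1$, summing over $S$ gives

$$2sF(\rho,z)=\rho\sum_k\mathbb E_0\Big[X_k\Lambda_k\prod_{j\ne k}(1+\rho\zeta_j)\Big]-\rho(1-s).\tag{9}$$

Set $\Delta=\kappa_2\sqrt{K/(nL)}\le\kappa_2\le1/4$. Suppose, for contradiction, that the regret is at most $s\Delta/4$ on every instance $(\{k\},\Delta)$. By (4), $p_k(\{k\},\Delta)\ge3/4$ for all $k$, and hence

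$$\partial_\rho F(0,\Delta)\ge3K/8.\tag{10}$$

We refute (10) in two cases, separated by a large universal constant $C_3$. The constant $\kappa_2$ is chosen after $C_3$.

### Case 1: $K\ge4C_3L^2$

Fix $z=\Delta$, and let $\rho$ be complex with $|\rho|=r\triangleq C_3L^2/K\le1/4$. For real $\zeta>-1$,

$$|1+\rho\zeta|^2=(1+r\zeta)^2-2(r-\operatorname{Re}\rho)\zeta.$$

For either sign of $\zeta$, we also have $\zeta/(1+r\zeta)^2\ge\zeta/(1+\zeta/2)^2$. Using $1-t\le e^{-t}$, we obtain

$$|1+\rho\zeta_j|\le(1+r\zeta_j)\exp\big((r-\operatorname{Re}\rho)\,\phi(\log\Lambda_j)\big),\qquad\phi(v)=\frac{4(1-e^v)}{(1+e^v)^2}.$$

Put $\Phi_k=\sum_{j\ne k}\phi(\log\Lambda_j)$. Let $\mathbb E_k$ refer to the mixture in which $k\in S$ and every other sensor lies in $S$ independently with probability $r$. Its density is $\Lambda_k\prod_{j\ne k}(1+r\zeta_j)$.

Since $0\le r-\operatorname{Re}\rho\le2r$, the $k$th expectation in (9) has modulus at most $\mathbb E_k[X_ke^{2r\Phi_k^+}]$. Hölder's inequality, with $0\le X_k\le1$ and $\mathbb E_k[X_k]\le c_k+2s$, gives

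$$\mathbb E_k\big[X_ke^{2r\Phi_k^+}\big]\le(c_k+2s)^{1-2r}\big(1+\mathbb E_k[e^{\Phi_k}]\big)^{2r}.$$

To bound the last factor, condition on $S$ and reveal the $n$ observations one at a time. Each changes one $\log\Lambda_j$ by $\log(1\pm2\Delta)$. This increment has size $O(\Delta)$ and conditional mean $O(\Delta^2)$. Since $\phi'$ and $\phi''$ are bounded, the same holds for the increments of $\Phi_k$. As $\phi(0)=0$, it follows that $\mathbb E_k[e^{\Phi_k}]\le e^{Cn\Delta^2}$.

By concavity, $\sum_k(c_k+2s)^{1-2r}\le K^{2r}(1+2Ks)$. Substituting in (9),

$$|F(\rho,\Delta)|\le r(K+1/s)(2K)^{2r}e^{2Crn\Delta^2}.$$

The three factors are bounded as follows.

- $r(K+1/s)\le C_3L^2e^L$, by the definition of $L$.
- $(2K)^{2r}=(2C_3L^2)^{2r}r^{-2r}\le3C_3L^2$.
- $2Crn\Delta^2=2CC_3\kappa_2^2L\le L$ for small $\kappa_2$.

Thus $|F(\cdot,\Delta)|\le e^A$ on the circle of radius $r$, and hence on its disc, with $A=(6+\log(3C_3^2))L$. Lemma 4(b) gives

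$$|\partial_\rho F(0,\Delta)|\le4eK\,\frac{(6+\log(3C_3^2))^2}{C_3}.$$

For large $C_3$, this contradicts (10).

### Case 2: $K<4C_3L^2$

Now $\log(1/s)\le L+\log K=O(L)$. For complex $z$,

$$\tfrac12\big(|1+2z|+|1-2z|\big)\le\sqrt{1+4|z|^2}.$$

Applying this to one observation at a time gives $\mathbb E_0|\prod_{j\in S}\Lambda_j(z)|\le e^{2n|z|^2}$. Hence $|f_S(z)|\le e^{2n|z|^2}/s$.

Apply Lemma 4(a) with $R=\sqrt{L/n}\le1/2$ and $A=2L+\log(1/s)$. With $d=2A/R$, we obtain

$$|f_S(z)|\le e^{d|z|}\ \text{ for }|z|\le R,\qquad d\Delta\le C\kappa_2\sqrt K.\tag{11}$$

Also $\Delta/R=\kappa_2\sqrt K/L\le1/12$ for small $\kappa_2$.

We first show that $d\Delta\ge1/30$. Some $k$ has $p_k\le1/2$ at $z=0$, so $f_{\{k\}}(\Delta)-f_{\{k\}}(0)\ge1/8$. If $d\Delta\le1$, the Schwarz lemma on the disc of radius $1/d\le R$ bounds this difference by $(e+1)d\Delta$. The claim follows.

Next write $F(\rho,z)=\sum_ia_i(\rho)z^i$. Each $\zeta_j(z)$ is divisible by $z$, so (9) shows that $a_i$ has degree at most $i+1$. For $\rho\in[0,1]$, the function $F(\rho,\cdot)$ is an average of the $f_S$. By (11) and Cauchy's estimate at radius $12\Delta$,

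$$|a_i(\rho)|\Delta^i\le12^{-i}e^{12d\Delta}\quad\text{for }\rho\in[0,1].$$

By (F2), for complex $|\rho|\le1$,

$$|F(\rho,\Delta)|\le\sum_{i\ge0}6^{i+1}12^{-i}e^{12d\Delta}=12e^{12d\Delta}\le e^{102d\Delta}.$$

Lemma 4(b) and (11) now give $|\partial_\rho F(0,\Delta)|\le4e(102d\Delta)^2\le C\kappa_2^2K$. For small $\kappa_2$, this contradicts (10).

In both cases some instance has regret above $s\Delta/4$, which proves the theorem with $\kappa=\kappa_2/4$. ∎

## Appendix D: Proof of Proposition 1

Under sample-path constraints, $((N_{m,k}-c_{m,k}T)/(s_mT))_k$ is almost surely a probability vector. Draw a sensor $\hat k$ from it. By (4), $\mathrm{Reg}_m(T)=s_m\mathbb E[\Delta_{\hat k}]$.

For (a), any recommendation after $n\ge K$ adaptive observations has expected gap at least $\kappa\sqrt{K/n}$ on some Bernoulli instance [7]. Apply this with identical servers and $n=MT$.

For (b), let all observations be Bernoulli with mean $1/2$, except that the first half of the servers see sensor 2 with mean $1/2\pm\delta$, where $\delta=1/(8\sqrt{MsT})$. The two instances have different optimal sensors, each with gap $\delta/2$.

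Those servers observe sensor 2 at most $MsT$ times in total. The Kullback–Leibler divergence between the two laws is therefore at most $16\delta^2MsT=1/4$. By Pinsker's inequality, $\hat k$ is wrong with probability at least $0.3$ on one of the instances. The regret there is at least $0.15s\delta\ge\frac1{60}\sqrt{s/(MT)}$. ∎
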